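# GROUP LASSO SUPPORT RECOVERY WITH MORE UNKNOWNS THAN MEASUREMENTS: A SHARP THRESHOLD FOR DETERMINISTIC DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies exact identification of the $s$ active groups of a signal, among $G$ groups of size $d$, from $n$ linear measurements taken with a fixed dictionary. Published guarantees for the group Lasso need $sd\le n$. We show that the estimator can work far beyond this point.

The support is random and the coefficients are Gaussian. The dictionary is nearly tight, has nearly orthonormal blocks, and obeys efficiently computable bounds on its chordal coherence matrix. The group size is at least polylogarithmic. The per-coefficient signal-to-interference-plus-noise ratio $t$ is at most inverse-polylogarithmic, which is automatic when $sd/n$ is large enough.

For equal variances, we prove a sharp threshold at $t\sqrt d=2(\sqrt{\log G}+\sqrt{\log s})$. Above it the square-root group Lasso with calibrated weights recovers the support, and below it every estimator fails. Without noise, the threshold is $n=2s\sqrt d(\sqrt{\log G}+\sqrt{\log s})$. The weights come from a convex program of polynomial size. Calibration cannot be omitted in general: on some admissible dictionaries, equal weights fail at every regularization level with probability at least $1/2-o(1)$.

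***Index Terms***— Group sparsity, support recovery, deterministic dictionaries, primal-dual witness, sharp threshold.

## 1. INTRODUCTION

In applications such as defect localization, the goal is to learn which groups of a signal are active, and their values matter little. We observe
$$y=X\beta^*+w,\tag{1}$$
where $X=[X_1\cdots X_G]\in\mathbb R^{n\times p}$ has unit-norm columns, each block has $d$ columns, and $p=Gd$. Only $s$ of the blocks $\beta^*_g$ are nonzero. The group Lasso is
$$\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\sum_g\lambda_g\|\beta_g\|_2 .\tag{2}$$
We set its overall regularization level through the square-root form [14],
$$\min_\beta\ \|y-X\beta\|_2+\sum_g\omega_g\|\beta_g\|_2 .\tag{3}$$
A solution $\widehat\beta$ of (3) with nonzero residual solves (2) with $\lambda_g=\omega_g\|y-X\widehat\beta\|_2$.

### 1.1. Related works

Kadkhodaie Elyaderani et al. [1, 2], building on [3–6], proved support recovery for (2) with a deterministic dictionary and a random signal. Their conditions are efficiently computable and allow at most $s=O(n/(d\log p))$ groups. The analyses of the mixed norm in [7, 8] likewise use linear independence of the $sd$ active columns.

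Other estimators are known to work when $sd>n$. For $X=A\otimes I_d$ with $A\in\mathbb R^{m\times G}$, covariance information can identify on the order of $m^2$ sources [9]. Nonnegative least squares achieves this up to logarithms for random $A$ [10]. For independent Gaussian measurement matrices across $d$ samples, marginal energies attain the optimal order $n\asymp s\sqrt{d\log G}$ [11]. The group Lasso can be rewritten as a covariance fit [12, 13], but we know of no published support guarantee for it when $sd>n$. The form of our threshold is familiar from the Gaussian sequence model [15].

### 1.2. Our Contributions

Under the assumptions of Section 2, we show that the calibrated group Lasso attains the information-theoretic limit, with its constant, on each fixed dictionary. The number of recoverable groups can reach order $n/\sqrt{d\log G}$, although the coefficients are then not identifiable even given the support.

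A fixed dictionary raises an obstacle. Small biases in the active groups can add coherently on an inactive group, and we prove that this can defeat equal weights. We therefore expand the primal-dual witness in a series and adjust the weights to cancel the bias at every order.

Order-by-order centering combined with a derivative estimate is an idea from renormalization [16]. Our use of polynomial extrapolation to handle the discrete support is in the spirit of [17].

### 1.3. Organization

Section 2 states the results, Section 3 proves them, and Section 4 concludes.

### 1.4. Notation

Let $L=\log p$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The set of nonzero groups of $\beta$ is $\mathcal G(\beta)$, and $\mathcal G^*=\mathcal G(\beta^*)$. As in [1],
$$\mu_I=\max_g\|X_g^TX_g-I\|,\qquad \mu_B=\max_{g\ne h}\|X_g^TX_h\|.$$
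Put $P_g=X_gX_g^T$ and $Q_g=P_g-(d/n)I$. The *chordal coherence matrix* $C$ is defined by
$$K=I+C,\qquad K_{gh}=\tfrac1d\operatorname{tr}(Q_gQ_h)=\tfrac1d\|X_g^TX_h\|_F^2-\tfrac dn .$$
Constants in $O(\cdot)$ are absolute.

## 2. RECOVERY GUARANTEES

The data are generated as follows.

1. $\mathcal G^*$ is a uniformly random $s$-subset of $[G]$.
2. A fixed list of variances $v_1,\dots,v_s\in[v,vL]$, with at most $L$ distinct values, is assigned to the active groups in uniformly random order.
3. Given this assignment, the active blocks are independent $\mathcal N(0,v_iI_d)$ vectors. The noise is an independent $\mathcal N(0,\sigma^2I_n)$ vector, with $\sigma\ge0$.

Define
$$\tau^2=\sigma^2+\frac dn\sum_iv_i,\qquad t=\frac v{\tau^2}\le\frac n{sd}.$$

**Theorem 2.1.** *There are absolute constants $c_0,p_0$ such that the following holds for $p\ge p_0$, $\varepsilon=L^{-c_0}$ and $\delta\in[1/p,1/4]$. Assume*

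$$A_1:\quad \mu_I\le\varepsilon,\qquad \|C\|_\infty\le\varepsilon,\qquad \big\|\tfrac npXX^T-I\big\|\le\varepsilon,$$

$$A_2:\quad s\le\frac{\varepsilon G}{1\vee\|C\|},\qquad t\le\varepsilon,$$

$$A_3:\quad (1-2/L)\,t\sqrt d\ \ge\ 2\sqrt{\log(G/\delta)}+2\sqrt{\log(s/\delta)}.$$

*Then there are weights $\omega_g>0$, depending only on $X,\sigma,\delta$ and the list of variances, with the following property. With probability at least $1-2\delta-1/p$, problem (3) has a unique solution $\widehat\beta$, and $\mathcal G(\widehat\beta)=\mathcal G^*$. This vector is also the unique solution of (2) with $\lambda_g=\omega_g\|y-X\widehat\beta\|>0$.*

To describe the weights, put
$$\vartheta_-=2\sqrt{\log(G/\delta)/d},\qquad \vartheta_+=t-2\sqrt{\log(s/\delta)/d}.$$

**Proposition 2.2.** *Assume $A_1$–$A_3$.*

*(i) With probability at least $1-1/p$ over its own simulated samples, the polynomial-size convex program (15) returns weights for which Theorem 2.1 holds.*

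*(ii) Suppose $XX^T=(p/n)I$ and a group of orthogonal matrices permutes the $P_g$ transitively by conjugation. Then one may take $\omega_g^2=(d/n)(1+\vartheta)$ for any $\vartheta\in[\vartheta_-+t/L,\ \vartheta_+-t/L]$.*

**Theorem 2.3.** *Consider models with $p\to\infty$, all $v_i=v$ and $d\ge1/\varepsilon$, satisfying $A_1$ and $A_2$. If, for a fixed $c>0$,*
$$t\sqrt d\le(2-c)\big(\sqrt{\log G}+\sqrt{\log s}\big),$$
*then every estimator finds $\mathcal G^*$ with probability tending to zero.*

**Theorem 2.4.** *There are models with $p\to\infty$, equal variances and $sd/n\le L^{O(1)}$ that satisfy $A_1$–$A_3$ with $\delta=1/p$, and in which equal weights fail. With probability at least $1/2-o(1)$, no solution of (2) with $\lambda_1=\dots=\lambda_G>0$ has group support $\mathcal G^*$. The dictionary is a tight frame together with one further block.*

We comment on several aspects of these results. First, Theorems 2.1 and 2.3 give a sharp threshold, by letting $\delta\to0$ slowly. With equal variances and no noise, $t=n/(sd)$. The threshold is then
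$$n=2s\sqrt d\,\big(\sqrt{\log G}+\sqrt{\log s}\big),$$
and the condition $t\le\varepsilon$ reads $sd\ge n/\varepsilon$.

Second, the assumptions are efficiently computable and relate directly to those of [1]. We have $\|C\|_\infty\le\max(\mu_B^2,\mu_I^2,d/n)$. Also, $0\preceq K\preceq[\operatorname{tr}(P_gP_h)/d]$, and the latter matrix has nonnegative entries and row sums at most $\|X\|^2$. Hence $\|C\|\le\|X\|^2$. The gain comes from the fact that $\|C\|$ can be far smaller than $\|X\|^2$.

For example, let $X=A\otimes I_d$, where $A$ has columns $(-1)^c/\sqrt m$. Here $c$ ranges over the dual of the double-error-correcting BCH code of length $m=2^k-1$. Then $G=(m+1)^2$, $\mu_B=O(m^{-1/2})$, and the dual distance is at least five [21]. So $X$ is tight, and the characters $(-1)^{c_i+c_j}$, $i<j$, are distinct. The nonzero eigenvalues of $K$ therefore equal $2G/m^2$, and $\|C\|\le2$. Sign changes act transitively, so Proposition 2.2(ii) applies.

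With $d=m^2$ and no noise, the equal-weight estimator thus recovers $m^2/(\log m)^{O(1)}$ groups from $m$ measurements per snapshot. Up to logarithms this is $\mu_B^{-4}$, whereas the sparsity bound in [1] involves $\mu_B^{-2}$.

## 3. PROOFS

Put $\eta=\varepsilon^{1/4}$, $\rho=s/G$ and $\kappa=1+sd/n$. Assumptions $A_2$ and $A_3$ give $t\kappa\le2$ and $d^{-1/2}\le t$, so
$$\sqrt{\kappa/d}\le t\sqrt\kappa\le2\eta^2.\tag{4}$$
For a standard Gaussian vector $z$ and a symmetric matrix $M$, we use the standard bound (see [20, §2.4])
$$\Pr\{\pm(z^TMz-\operatorname{tr}M)>2\|M\|_F\sqrt u+2\|M\|u\}\le e^{-u}.\tag{5}$$

Our optimality criterion needs only $s+1$ independent vectors, rather than $sd$.

**Lemma 3.1.** *Suppose $y=\gamma_0r+\sum_{g\in S}\gamma_gP_gr$ with positive coefficients, and that $r$ and the $P_gr$, $g\in S$, are linearly independent. Suppose $\|X_g^Tr\|=\omega_g\|r\|$ on $S$ and $\|X_g^Tr\|<\omega_g\|r\|$ off $S$. Put $\widehat\beta_g=\gamma_gX_g^Tr$ on $S$ and $\widehat\beta_g=0$ elsewhere. Then $\widehat\beta$ is the unique solution of (3), and of (2) with $\lambda_g=\gamma_0\omega_g\|r\|$.*

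*Proof.* By Cauchy–Schwarz, the objective of (3) is at least $\langle r,y\rangle/\|r\|$. Equality holds exactly when the residual is a nonnegative multiple of $r$, each $\beta_g$ with $g\in S$ is a nonnegative multiple of $X_g^Tr$, and the other blocks vanish. Independence determines these multiples. The vector $\widehat\beta$ also satisfies the optimality conditions of (2). All solutions of (2) share one residual, so they have the same form. ∎

**Setting up the witness.** Add an index $0$ with $Q_0=\sqrt{d/n}\,I$. This extends $C$ by a zero row and column. For $g=0,\dots,G$, put
$$W(b)=\sum_gb_gQ_g,\qquad \mathcal Q(r,r')_g=\tfrac1dr^TQ_gr',\qquad f_g(r)=\tfrac1d(r^TQ_gr-\operatorname{tr}Q_g).$$
Then, for $g\ge1$,
$$\|r\|^2=n\big(1+\sqrt{d/n}\,f_0(r)\big),\qquad \|X_g^Tr\|^2=d\big(f_g(r)+\|r\|^2/n\big).\tag{6}$$

Let $x_g$ be the variance of group $g$ divided by $v$, with $x_g=0$ for inactive groups. Put $a_g=tx_g$ and $\chi_g=\min(x_g,1)$, with $a_0=0$ and $\chi_0=1$. Let $T=\{g:\chi_g>0\}$ and $\mathbf 1=(0,1,\dots,1)$. Let $V(r)$ be the matrix with columns $Q_gr$, $g\in T$.

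We can write $y=\tau(I+W(a))^{1/2}z$, with $z$ standard Gaussian and independent of $x$. We seek $b$ supported on $T$ such that
$$r(b)=\big(I+\tfrac12W(b)\big)^{-1}(I+W(a))^{1/2}z$$
satisfies $f_g(r(b))=\ell_g$ on $T$, for a deterministic vector $\ell$.

The empirical law $\pi_0$ of $x_1,\dots,x_G$ is deterministic. In the *independent model*, the $x_g$ are instead i.i.d. with law $\pi_0$. Conditioning on their empirical law being $\pi_0$ recovers the original model. This event has probability at least $e^{-2L^2}$, since there are at most $(G+1)^{L+1}$ empirical laws and $\pi_0$ is the likeliest.

**The expansion.** For a random vector $e$, put
$$\bar e_g=\mathbb E[\chi_ge_g]/\mathbb E\chi_g,$$
with expectations in the independent model. Fix $\vartheta\in[0,t]$ and let $\xi=f(z)$. Writing $\circ$ for the entrywise product, start from
$$r^{(0)}=z,\qquad b^{(1)}=\chi\circ(\xi+a-\vartheta\mathbf 1),\qquad c^{(1)}=a-b^{(1)}.$$
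For $k\ge1$, define
$$\tilde r^{(k)}=\binom{1/2}{k}W(a)^kz-\tfrac12\sum_{j=1}^{k-1}W(b^{(j)})r^{(k-j)},\qquad r^{(k)}=\tilde r^{(k)}-\tfrac12W(b^{(k)})z.\tag{7}$$
For $k\ge2$, define
$$e^{(k)}=\mathcal Q(z,W(c^{(k-1)})z)-c^{(k-1)}+2\mathcal Q(z,\tilde r^{(k)})+\sum_{j=1}^{k-1}\mathcal Q(r^{(j)},r^{(k-j)}),\tag{8}$$
$$b^{(k)}=-c^{(k)}=\chi\circ(e^{(k)}-\bar e^{(k)}).$$
With $k_0=\lfloor L\rfloor$, put
$$\bar b=\sum_{k=1}^{k_0}b^{(k)},\qquad \bar r=\sum_{k=0}^{k_0}r^{(k)},\qquad \bar\ell=\vartheta\mathbf 1+\sum_{k=2}^{k_0}\bar e^{(k)}.$$
The next lemma is the main estimate. It is proved in Section 3.1.

**Lemma 3.2.** *In the independent model, $\mathbb E\|\bar b\|^2\le p$, and the following event $E$ has probability at least $1-e^{-3L^2}$:*
$$\|W(a)\|\le L^{-3},\qquad \|V(z)^TV(z)/d-I\|\le L^{-3},$$
$$\|W(b^{(k)})\|\le L^{-3k},\qquad \|V(r^{(k)})\|\le\sqrt d\,L^{-3k}\qquad(1\le k\le k_0),$$
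$$\|e^{(k)}-\bar e^{(k)}\|_\infty\le tL^{-3(k-1)}\qquad(2\le k\le k_0).$$

Call a quantity *negligible* if it is at most $p^{O(1)}L^{-3k_0}$. This is smaller than any fixed power of $1/p$.

**Lemma 3.3.** *Let $u=\xi+a-\vartheta\mathbf 1$. On $E$, for every $\ell$ with $\|\ell-\bar\ell\|\le p^{-9}$, there is $b=b(\ell)$ supported on $T$ such that $r=r(b)$ satisfies*
$$\begin{aligned}&f_g(r)=\ell_g,\quad b_g=u_g+O(tL^{-3})&&(g\in T),\\&f_g(r)-\ell_g=u_g+O(tL^{-3})&&(g\notin T),\end{aligned}\tag{9}$$
*and $\|V(r)^TV(r)/d-I\|=O(L^{-3})$. Moreover, $b(\bar\ell)-\bar b$ is negligible, and $\partial b/\partial\ell_T$ is symmetric and within $O(L^{-3})$ of $-I$.*

*Proof.* Since $0\in T$, the event $E$ gives $\|z\|\le2\sqrt n$ and $\|r^{(k)}\|\le\sqrt nL^{-3k}$. By (7), all terms of total degree at most $k_0$ cancel in
$$(I+\tfrac12W(\bar b))\bar r-(I+W(a))^{1/2}z.$$
Hence $r(\bar b)-\bar r$ is negligible. Summing (8) gives the telescoping identity
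$$\sum_{1\le i+j\le k_0}\mathcal Q(r^{(i)},r^{(j)})=a-\bar b+\sum_{k=2}^{k_0}e^{(k)}+\big[\mathcal Q(z,W(c^{(k_0)})z)-c^{(k_0)}\big].$$
The bracket is negligible, as are the terms with $i+j>k_0$. Put $u'=u+\sum_k(e^{(k)}-\bar e^{(k)})$, so that $\|u'-u\|_\infty\le2tL^{-3}$. Then $\bar b=\chi\circ u'$ and, up to a negligible error,
$$f(r(\bar b))-\bar\ell=(1-\chi)\circ u'.\tag{10}$$

Consider the ball $\{b\in\mathbb R^T:\|b-\bar b\|\le p^{-8}\}$. On it, $\|W(b)\|$ and $\|V(r(b))-V(z)\|/\sqrt d$ are $O(L^{-3})$. The Jacobian of $b\mapsto f_T(r(b))$ is $-H$, where
$$H=\tfrac1dV(r)^T\big(I+\tfrac12W(b)\big)^{-1}V(r)=I+O(L^{-3}).$$
By (10), the map $b\mapsto b+f_T(r(b))-\ell_T$ is therefore a contraction of the ball into itself. Its fixed point is $b(\ell)$. It has derivative $-H^{-1}$, and $b(\bar\ell)-\bar b$ is negligible. Within the ball, each $f_g(r(b))$ varies by $O(p^{-6})$. Since $t\ge p^{-1/2}$, (9) follows. ∎

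**Proof of Theorem 2.1.** By $A_3$, we can fix
$$\vartheta\in[\vartheta_-+t/(2L),\ \vartheta_+-t/(2L)].\tag{11}$$
Take any $\ell$ with $\|\ell-\bar\ell\|\le p^{-9}$, and set
$$\nu=1+\sqrt{d/n}\,\ell_0,\qquad \omega_g^2=\frac dn\Big(1+\frac{\ell_g}\nu\Big).\tag{12}$$

In the original model, $\Pr(E^c)\le e^{-L^2}\le1/p$. We have $\|Q_g\|_F^2\le(1+\varepsilon)d$ and $\|Q_g\|\le2$. By (5) and a union bound, with probability at least $1-2\delta$,
$$\xi_g\le\vartheta_-+2\varepsilon t\quad(g\in[G]),\qquad \xi_g\ge\vartheta_+-t-2\varepsilon t\quad(g\in\mathcal G^*).\tag{13}$$

Suppose that $E$ and (13) hold. Then (9) gives $0<b_g\le a_g$ on $\mathcal G^*$, and $f_g(r)<\ell_g$ on the inactive groups. By (6) and (12), $\|X_g^Tr\|/\|r\|$ equals $\omega_g$ on $\mathcal G^*$ and is smaller elsewhere. Further,
$$\frac y\tau=\gamma_0r+\tfrac12\sum_{g\in\mathcal G^*}b_gP_gr,\qquad \gamma_0=1+\tfrac12\sqrt{d/n}\,b_0-\frac d{2n}\sum_{g\in\mathcal G^*}b_g.$$
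We have $(d/n)\sum_ga_g\le1$ and $\sqrt{d/n}\,\xi_0=\|z\|^2/n-1=O(L^{-3})$. Therefore $\gamma_0\ge1/3$.

The columns of $V(r)$ are independent, so $r$ and the $P_gr$, $g\in\mathcal G^*$, are independent. Since this event has positive probability, the weights (12) are well defined and positive. Lemma 3.1 completes the proof. ∎

### 3.1. Useful Lemmata

We now prove Lemma 3.2. Let $Z$ denote an independent standard Gaussian vector. For $q\ge L$ and dimensions at most $p^{O(1)}$, we use three inequalities.

- **(T1)** [18]. If $F$ is a locally Lipschitz function of a standard Gaussian vector, then in any seminorm, $\big\|\|F-\mathbb EF\|\big\|_{L^q}\le\frac\pi2\big\|\|(DF)Z\|\big\|_{L^q}$.
- **(T2)** [19, Thm. 4.1.1]. If $M=\sum_iZ_iM_i$, then $\big\|\|M\|\big\|_{L^q}=O(\sqrt q)\,(\|\mathbb EMM^T\|\vee\|\mathbb EM^TM\|)^{1/2}$.
- **(T3)** [19, Thm. 5.1.1]. For independent $\delta_i\in\{0,1\}$ and fixed $M_i\succeq0$, $\big\|\|\sum\delta_iM_i\|\big\|_{L^q}=O(\|\sum M_i\mathbb E\delta_i\|+q\max_i\|M_i\|)$.

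The last two follow by integrating the cited tail bounds.

**Smoothing the support.** Let $\pi_1$ put mass $\rho/(1-1/(2L))$ uniformly on $[0,L]$ and its remaining mass at $0$. Let $\pi_\theta=(1-\theta)\pi_0+\theta\pi_1$. Run the recursion (7)–(8) with the $x_g$ i.i.d. from $\pi_\theta$, computing $\bar e$ under this law. For every $\theta$, $\mathbb E\chi_g=\rho$ and $\Pr(x_g>0)\in[\rho,2\rho]$.

For $\theta\in[1/2,1]$, write $x_g=\phi_\theta(\zeta_g)$, with $\zeta$ standard Gaussian and $\phi_\theta$ nondecreasing. Where $\phi_\theta>0$, the Gaussian density is $O(\rho\sqrt L)$. Also, $\pi_\theta$ dominates $\rho/(2L)$ times Lebesgue measure on $[0,L]$. So $\phi_\theta$ is $O(L^{3/2})$-Lipschitz. We work with these values of $\theta$ until the final step.

Write $F=O_N(B)$ if
$$\|F\|_{L^q}\le(qN)^NB\qquad\text{for all }q\ge L\text{ and }\theta\in[1/2,1].$$
We call $N$ the *order*. Hölder's inequality, with exponents $q(N+N')/N$ and $q(N+N')/N'$, shows that orders add under products. A factor $\sqrt q$ or $L^{O(1)}$, a sum of $O(L)$ terms, or a maximum of $p^{O(1)}$ terms raises the order by $O(1)$. We write $\lesssim$ for a bound whose order is $O(1)$ plus the orders of the inputs. Every product below contains each input at most once.

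To treat inactive groups, fix any $g_*$ and put $T_*=T\cup\{g_*\}$. Until the final step, $V(r)$ has columns indexed by $T_*$, and all bounds hold uniformly in $g_*$. With suprema over unit vectors $u\in\mathbb R^{T_*}$, define
$$\Gamma(B)=\sup_u\|W(u)B\|_F,\qquad U(r)=\Gamma(V(r)).$$

**Lemma 3.4.** *We have $k_*:=\|\sum_{h\in T_*}Q_h^2\|\lesssim\kappa$ and $\|C_{T_*T_*}\|\lesssim\eta^2$. In particular, $\Gamma(I)\lesssim\sqrt d$.*

*Proof.* The first bound follows from (T3) and $\sum_{g\ge1}Q_g^2\preceq5(p/n)I$.

For the second, let $C^\circ$ be the off-diagonal part of $C$. Let $R$ be the coordinate projection onto $T\setminus\{0\}$, and let $R'$ be an independent copy. We follow the argument of [5]. For fixed $B$, (T3) gives $\|BR\|\lesssim\sqrt\rho\|B\|+\max_h\|Be_h\|$. Apply this to $RC^\circ$, then to $C^\circ$ and its rows:
$$\|RC^\circ R'\|\lesssim\rho\|C\|+\sqrt\rho\max_h\|Ce_h\|+\|C\|_\infty.$$
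The same bound holds for row $g_*$ of $C^\circ R$. Averaging over random bipartitions of $[G]$ bounds each $L^q$ norm of $\|RC^\circ R\|$ by four times that of $\|RC^\circ R'\|$.

Finally, $(C+I)(\|C\|I-C)\succeq0$ implies $\|Ce_h\|^2\le3\|C\|$. Now use $A_1$, $A_2$ and $\|W(u)\|_F^2=d\,u^TKu$. ∎

**Lemma 3.5.** *If $r$ is odd in $z$, then*
$$\|V(r)\|\lesssim\Gamma(D_zr)+\sqrt\kappa\,\|D_zr\|,\qquad U(r)\lesssim\sqrt{\kappa d}\,\|D_zr\|,\tag{14}$$
*in the sense that bounds on the right transfer to the left. Also, $\widehat K=V(z)^TV(z)/d$ satisfies $\|\widehat K-I\|\lesssim\eta^2$.*

*Proof.* Given $\zeta$, the vector $r$ has mean zero. By (T1), it suffices to bound both seminorms at $BZ$, where $B=D_zr$.

For $V(BZ)$, the two variances in (T2) are at most $\Gamma(B)^2$ and $k_*\|B\|^2$.

Next, $U(BZ)$ is the norm of the linear map $u\mapsto(W(u)Q_hBZ)_{h\in T_*}$. Its two variances are bounded by
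$$\sum_h\|W(u)Q_hB\|_F^2\le k_*\Gamma(I)^2\|B\|^2,\qquad \sum_j\Big\|B^T\sum_hQ_hQ_jy_h\Big\|^2\le k_*^2\|B\|^2\sum_h\|y_h\|^2.$$
Since $\kappa\le d$, this proves (14).

Given $\zeta$, the mean of $\widehat K$ is $K_{T_*T_*}$. By (T2),
$$\|V(z)^TV(Z)\|\lesssim U(z)+\sqrt{k_*}\|V(z)\|\lesssim\sqrt{\kappa d}.$$
Now apply (T1), (4) and Lemma 3.4. ∎

Put $\|\nabla F\|=\|D_zF\|+(t\sqrt d)^{-1}\|D_\zeta F\|$. The full derivative then satisfies $\|DF\|\le t\sqrt d\,\|\nabla F\|$. We use three kinds of random vectors, each with a *size* $\alpha$ and an order $N$.

- A *multiplier* $b$ is even in $z$, vanishes off $T$, and has $\|W(b)\|=O_N(\eta^2\alpha)$ and $\|\nabla b\|=O_N(\alpha/\sqrt d)$.
- A *residual* $r$ is odd in $z$ and has $\|V(r)\|=O_N(\alpha\sqrt d)$ and $\|\nabla r\|=O_N(\alpha/\eta)$.
- A *score* $e$ is even in $z$, and the rows $T_*$ of its Jacobian satisfy $\|\nabla e_{T_*}\|=O_N(\alpha/\sqrt d)$.

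By (14), $z$ is a residual of size $1$.

**Lemma 3.6.** *Let $b$ be a multiplier and $e$ a score, both of size $\alpha$. Let $r,r'$ be residuals of sizes $\varrho,\varrho'$.*

*(a) $W(b)r$ is a residual of size $\eta\alpha\varrho$.*

*(b) $\mathcal Q(r,r')$ is a score of size $\varrho\varrho'/\eta$.*

*(c) $\mathcal Q(z,W(b)z)-b$ is a score of size $\eta\alpha$.*

*(d) $\|e-\bar e\|_\infty\lesssim t\alpha$, and $\chi\circ(e-\bar e)$ is a mean-zero multiplier of size $\alpha$.*

*In each case, the order of the output is the sum of the input orders plus $O(1)$.*

*Proof.* (a) We have $D(W(b)r)=W(b)Dr+V(r)Db$. Hence $\|\nabla(W(b)r)\|\lesssim\alpha\varrho$. By (14) and (4),
$$\Gamma(D_z(W(b)r))\le\Gamma(I)\|W(b)\|\|D_zr\|+U(r)\|D_zb\|\lesssim\big(\eta\sqrt d+\sqrt\kappa/\eta\big)\alpha\varrho\lesssim\eta\alpha\varrho\sqrt d.$$
Another application of (14) gives the bound on $V$.

(b) The rows $T_*$ of the Jacobian are $\big(V(r)^TDr'+V(r')^TDr\big)/d$.

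(c) The rows $T_*$ of the Jacobian are
$$(\widehat K-I)Db+\tfrac1d\big[V(W(b)z)^T+V(z)^TW(b)\big]Dz.$$
Apply Lemma 3.5 and (a).

(d) Taking $g_*=g$ gives $\|De_g\|\lesssim t\alpha$. So $|e_g-\mathbb Ee_g|\lesssim t\alpha$ by (T1). Hölder's inequality gives
$$|\bar e_g-\mathbb Ee_g|\le\rho^{-1/q}\|e_g-\mathbb Ee_g\|_{L^q},$$
and $\rho^{-1/q}=O(1)$. This proves the first claim.

The vector $b'=\chi\circ(e-\bar e)$ has mean zero, and
$$Db'=\operatorname{diag}(\chi)De+\operatorname{diag}(e-\bar e)D\chi.$$
Thus $\|\nabla b'\|\lesssim\alpha/\sqrt d$ and $\|Db'\|\lesssim t\alpha$. The rows of $Db'$ outside $T$ vanish almost surely, so $\mathbb E_Z[W((Db')Z)^2]\preceq k_*\|Db'\|^2I$. By (T1), (T2) and (4), $\|W(b')\|\lesssim t\sqrt\kappa\,\alpha\lesssim\eta^2\alpha$. ∎

**Proof of Lemma 3.2.** We first check that $a$ and $b^{(1)}$ are multipliers of size $1$. Their derivative bounds follow from $D_z\xi_{T_*}=2V(z)^T/d$, the estimate $\|\xi\|_\infty\lesssim t$, and the Lipschitz bound on $\phi_\theta$. Their means are multiples of $\mathbf 1$ with coefficient $O(\rho tL)$. By $A_1$, $\|W(\mathbf 1)\|\le\varepsilon p/n$, so $W$ of either mean has norm $O(L\varepsilon)$. The centered parts are bounded as in (d).

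Lemma 3.6 now gives, by induction on $k\le k_0$:

- $b^{(k)}$ and, for $k\ge2$, $e^{(k)}$ have size $\eta^{k-1}$ and order $(2k-1)N_0$;
- $r^{(k)}$ has size $\eta^k$ and order $(2k-1)N_0+N_1$.

Here $N_1$ covers one application of (a) and one addition, and $N_0$ is a much larger absolute constant. Indeed, for $k\ge2$, the vector $W(a)^kz$ has order $O(k)$. Every other term in $\tilde r^{(k)}$ and $e^{(k)}$ has order at most $(2k-2)N_0+2N_1+O(1)$.

It remains to pass to $\theta=0$. The entries of $b^{(k)}$ and $r^{(k)}$ are polynomials in $(z,\theta,\chi,a)$, of degree at most $4k-2$ in $(\theta,\chi,a)$. This follows by induction: $e^{(k)}$ has degree at most $4k-4$, and $\bar e^{(k)}$ is a polynomial in $\theta$ of degree at most $4k-3$.

Let $F$ be a matrix whose entries are such polynomials, of degree at most $4k$, and let $q$ be even. Then
$$\theta\longmapsto\mathbb E_\theta\operatorname{tr}(F^TF)^{q/2}$$
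is a polynomial of degree at most $4kq$. By Chebyshev's extremal inequality, a polynomial of degree $D$ is bounded at $0$ by $6^D$ times its supremum on $[1/2,1]$. Therefore, for $q\ge L$,
$$\big\|\|F\|\big\|_{L^q(\theta=0)}\le O(6^{4k})\sup_{\theta\in[1/2,1]}\big\|\|F\|\big\|_{L^q(\theta)}.$$

Apply this to the matrices
$$W(a),\quad W(b^{(k)}),\quad \operatorname{diag}(e^{(k)}-\bar e^{(k)}),\quad [\chi_hQ_hr^{(k)}]_h,\quad [\chi_g\chi_h(z^TQ_gQ_hz/d-\delta_{gh})]_{g,h}.$$
At $\theta=0$, $\chi$ is the indicator of $T$. Take the smallest even $q\ge4L^2$. All accumulated factors are at most $L^{O(k)}$, and the powers of $\eta=L^{-c_0/4}$ absorb them when $c_0$ is large. Markov's inequality and a union bound give the probability of $E$. The same moment bounds give $\mathbb E\bar b_g^2\le1$ for every $g$. ∎

### 3.2. Proof of Proposition 2.2

(i) Fix $\vartheta$ as in (11). Draw $M=p^{30}$ samples $(T_i,y_i)$ from the independent model, with $y_i=(I+W(a_i))^{1/2}z_i$. These are defined on $E$. Solve
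$$\begin{gathered}\min\ \sum_iy_i^T\big(I+\tfrac12W(b_i)\big)^{-1}y_i\\ \text{subject to}\quad b_i\in\mathbb R^{T_i},\quad \|W(b_i)\|\le1,\quad \frac1M\sum_ib_i=b^\circ,\end{gathered}\tag{15}$$
where $b^\circ=(\mathbb Ea_1-\rho\vartheta)\mathbf 1=\mathbb E\bar b$, with $a_1$ here denoting the first coordinate of $a$. Put $r_i=(I+\frac12W(b_i))^{-1}y_i$. When the norm constraints are slack, stationarity says that $f_g(r_i)=\ell_g$ for all $g\in T_i$, with one common vector $\ell$. Return the weights (12) for this $\ell$.

With probability at least $1-1/p$, three things hold. All samples lie in $E$. Every index lies in at least $\rho M/2$ of the sets $T_i$. By Chebyshev's inequality, $\|M^{-1}\sum_i\bar b_i-b^\circ\|\le p^{-13}$.

By Lemma 3.3, the map $\Phi(\ell)=M^{-1}\sum_ib_i(\ell)$ then has a symmetric Jacobian $\preceq-(\rho/4)I$ on the ball of radius $p^{-9}$ about $\bar\ell$. Also, $\|\Phi(\bar\ell)-b^\circ\|\le2p^{-13}$. Hence $\Phi(\ell)=b^\circ$ for some $\ell$ within $8p^{-12}$ of $\bar\ell$.

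The corresponding $b_i(\ell)$ are feasible and stationary for the convex program (15). The Hessian there is positive definite, so they form its unique solution. The proof of Theorem 2.1 applies to this $\ell$.

(ii) The recursion is equivariant under the symmetries, so $\bar\ell_1=\dots=\bar\ell_G$. Fix $\vartheta$ as in (11), take $\ell=\bar\ell$, and choose an outcome satisfying $E$ and (13). Tightness gives $\sum_{g\ge1}f_g(r)=\sum_{g\ge1}\xi_g=0$. Sum (9) over $g\ge1$, using $|\xi_g|\le2t$ on $\mathcal G^*$ and $\rho\le\varepsilon$. This yields $\bar\ell_1=\vartheta+O(tL^{-3})$.

Also, $\nu=\|r\|^2/n=1+O(L^{-3})$. Thus $\bar\ell_1/\nu$ is a continuous function of $\vartheta$ that stays within $O(tL^{-3})$ of $\vartheta$. By the intermediate value theorem, it takes every value in the stated interval. ∎

### 3.3. Proof of Theorem 2.3

Under the uniform prior, maximum likelihood maximizes the probability of exact recovery. It suffices to find, with probability tending to one, a support that is likelier than $\mathcal G^*$.

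Apply the matrix Bernstein inequality [19, Thm. 6.1.1] in the independent model, and then condition on the support size. With probability tending to one,
$$\|W(a)\|=O\big(\varepsilon+t\sqrt{\kappa L}+tL\big)\le L^{-3}.$$
Fix such a support, and let $B=(I+W(a))^{-1/2}$.

For $g\notin\mathcal G^*$ and $h\in\mathcal G^*$, put $M=tB(P_g-P_h)B$. The log-likelihood ratio for replacing $h$ by $g$ is
$$\Lambda_{gh}=\tfrac12z^TM(I+M)^{-1}z-\tfrac12\log\det(I+M).$$
Its mean is $-(\frac14+o(1))\|M\|_F^2=-(\frac12+o(1))t^2d$. Moreover,
$$\|M(I+M)^{-1}-t(P_g-P_h)\|_F=O(L^{-3}t\sqrt d).$$
Put $Y_g=\|X_g^Tz\|-\sqrt d$. By (5), with probability tending to one, all $|Y_g|$ are $O(\sqrt L)$ and, uniformly over pairs,
$$\frac{2\Lambda_{gh}}{t\sqrt d}=(2+o(1))(Y_g-Y_h)-(1+o(1))t\sqrt d+o(1).\tag{16}$$

We claim that for any fixed set of $N\to\infty$ groups and either sign,
$$\max_g(\pm Y_g)\ge(1-o(1))\sqrt{\log N}$$
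with probability tending to one. Let $x=\sqrt{\log N}=o(\sqrt d)$.

By (5) and $\mu_I\le\varepsilon$, the variable $\|X_g^Tz\|^2$ is within $o(\sqrt d)$ of a $\chi^2_d$ variable, except with probability $p^{-5}$. Moderate deviations for $\chi_d^2$ therefore give $\Pr(\pm Y_g\ge x)=N^{-1+o(1)}$. For $g\ne h$, we have $\|P_g+P_h\|_F^2=(2+o(1))d$. So (5) bounds the corresponding joint probability by $N^{-2+o(1)}$.

The second moment method now shows that the maximum reaches $x$ with probability at least $N^{-o(1)}$. The maximum is a $2$-Lipschitz function of $z$. Gaussian concentration [20, Thm. 5.6] then puts its mean above $x-o(x)$ and proves the claim.

Apply the claim to the inactive groups with the plus sign, and to the active groups with the minus sign. Along subsequences where $s$ is bounded, use $Y_h=O_P(1)$ instead. We obtain
$$\max_{g,h}(Y_g-Y_h)\ge(1-o_P(1))\big(\sqrt{\log G}+\sqrt{\log s}\big).$$
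By (16), some $\Lambda_{gh}$ is positive. ∎

### 3.4. Proof of Theorem 2.4

**Construction.** Let $m\to\infty$ and $k\asymp(\log m)^{c_0+1}$ be powers of two. Put $J=8k^3-1$, $q=km$ and $N=m^{100}$. Index the measurement coordinates by
$$\mathbb F_2^{\log_2(J+1)}\times\mathbb F_q^2\times[m]\times[N].$$
Let $\sigma_1,\dots,\sigma_J$ be the nontrivial characters of the first factor. Let $\psi_1,\dots,\psi_J$ be pairwise nonproportional nonzero linear forms on the second. At a uniformly random coordinate, the pairs $(\sigma_j,\psi_j)$ are uniform and pairwise independent.

Each $j$ defines a *cluster* of $2m$ groups, as follows.

- Where $\sigma_j=+1$, tile the values of $\psi_j$ by $k\times k$ grids with two values per cell.
- Where $\sigma_j=-1$, tile them by $2k\times2k$ grids with one value per cell.

Each row and each column of a grid is a group. Add one group $*$, consisting of the coordinates whose first component is $0$ and whose third is at most $J+1$. Let $X_g$ consist of the standard basis vectors in group $g$.

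All groups have size $d=n/m$, and $XX^T=2JI+P_*$. Entries of $K$ between different clusters vanish. For $h$ in cluster $j$, we have $K_{*h}=\pm1/m$, according to the value of $\sigma_j$ on $h$. Thus $\|C\|\le2$ and $\|C\|_\infty\le1/k$. Take $s=2Jm/k$, and choose the noise level so that $t=d^{-1/3}$. Then $A_1$–$A_3$ hold, and $sd/n\le16k^2$.

**The accumulated bias.** Write $S=\mathcal G^*$. With probability tending to one, $*\notin S$. Given this, $S$ is a Bernoulli$(1/k)$ sample conditioned on an event of probability at least $1/G$.

With probability tending to one, at most an eighth of the rows, and of the columns, are active in every grid. Then $K_{SS}\succeq I/2$. Put $u=K_{SS}^{-1}K_{S*}$. We show that the entries of $u$ sum to more than $1$.

In one cluster, $K_{SS}=\tilde K-\mathbf 1\mathbf 1^T/m$, where $\tilde K$ is block diagonal over the grids and $\mathbf 1$ is now the all-ones vector. If $x=\tilde K^{-1}\mathbf 1$, then $K_{SS}^{-1}\mathbf 1=x/(1-\mathbf 1^Tx/m)$.

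Consider a grid of side $h$ with active row and column fractions $\alpha,\alpha'$. Solving two linear equations shows that its entries of $x$ sum to $h\varphi_h$, where
$$1-\varphi_h=\frac{(1-\alpha)(1-\alpha')}{1-\alpha\alpha'}=\sum_{i\ge0}\alpha^i(1-\alpha)\,\alpha'^i(1-\alpha').$$
Under Bernoulli sampling, the terms with $i\ge2$ contribute at most $(\mathbb E\alpha^2)^2\le4k^{-4}$ to the mean. Hence
$$\mathbb E(1-\varphi_h)=(1-1/k)^2\big[1+k^{-2}(1-1/h)^2\big]+O(k^{-4}),$$
and so $\mathbb E\varphi_k-\mathbb E\varphi_{2k}=(1+o(1))k^{-3}$.

By Hoeffding's inequality over the grids, every cluster contributes $(\frac12+o(1))k^{-3}$ to $K_{*S}K_{SS}^{-1}\mathbf 1$. The exceptional probability is $o(1/G)$, so this survives the conditioning. Therefore $\mathbf 1^Tu=4+o(1)$.

**Failure at every level.** Suppose a solution of (2) with equal weights has support $S$. Its optimality conditions give $y=(I+\sum_{h\in S}\gamma_hP_h)\hat r$, where $\hat r$ is the residual and $\gamma_h>0$. Put
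$$B=\frac{\sum_h\gamma_hQ_h}{1+\sum_h\gamma_h/m},\qquad r=(I+B)^{-1}y/\tau.$$
Then $\operatorname{tr}B=0$, $0\prec I+B\preceq mI$, and $r$ is a positive multiple of $\hat r$. For some scalar $\ell$, we have $f_h(r)=\ell$ on $S$ and $f_g(r)\le\ell$ for every group. Since $\sum_{g\ne*}Q_g=0$, necessarily $\ell\ge0$.

Let $Y$ be the diagonal matrix obtained by averaging $y_i^2/\tau^2$ over the last factor $[N]$. By (5), $\|Y-I\|\le mt$ with probability tending to one. Also,
$$f_g(r)=\tfrac1d\operatorname{tr}\big(Q_gY(I+B)^{-2}\big).$$
It follows that $\operatorname{tr}(BY(I+B)^{-2})\ge0$. For $-1<b\le m-1$, we have $b-b/(1+b)^2\ge b^2/m$. Hence
$$\frac{\|B\|_F^2}{2m}\le\operatorname{tr}((Y-I)B)\le\|Y-I\|_F\|B\|_F.$$
Each diagonal entry of $B$ is repeated $N$ times, and $n/N\le m^4$. Thus $\|B\|\le2m^4t$.

The matrix $R=Q_*-W(u)$ is trace-orthogonal to $I$, $W(a)$ and $B$. Expanding $(I+B)^{-2}$ and using $\|u\|_1\le m$ gives
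$$0\ge\ell(1-\mathbf 1^Tu)\ge f_*(r)-u^Tf_S(r)=\frac{y^TRy}{d\tau^2}+O(m^9t^2).$$
The error is $o(d^{-1/2})$, uniformly in the regularization level.

Given $S$, the variable $y^TRy/\tau^2$ is a centered Gaussian quadratic form. We have $\|R\|_F^2=(1-o(1))d$ and $\|R\|=O(m)=o(\sqrt d)$, so it is asymptotically normal with variance $2d$. The displayed inequality therefore holds with probability at most $1/2+o(1)$. ∎

## 4. CONCLUSION

For the deterministic dictionaries considered here, the calibrated group Lasso identifies the active groups up to the information-theoretic limit, even when their coefficients far outnumber the measurements. The results assume equal group sizes, Gaussian coefficients, near-tightness and $t\le\varepsilon$, and the converse assumes equal variances. The exponent $c_0$ and the size of the calibration program are large and have not been optimized. Strongly anisotropic dictionaries, and high signal-to-noise ratios with $sd$ comparable to $n$, are not covered.
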